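# How many factors can a robust high dimensional alpha test afford?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far the robustness of alpha tests to heavy tails and to sparsity extends when the number $p$ of factors is not small relative to the number $T$ of periods. The loadings are unrestricted, and the $N$ errors follow a smooth normal scale mixture with identity covariance, such as the multivariate $t$. For every factor matrix we find the minimax detection rates for sparse and for dense alphas, assuming four moments for the dense upper bound. For independent normal factors there is a sharp threshold at $T-p=\sqrt{2T}$. If $N/T\to\infty$, $p/T\to1$ and $2T/(T-p)^2\to y$, the maximin power against dense local alternatives is that for normal errors with the squared signal multiplied by $\sqrt{(1-y)_+}$, even when the error law is known. For $y<1$, a new sum-type test attains this bound without knowing the law or the covariance matrix. The rate for alphas with at most $\sqrt N$ nonzero entries is the same on both sides of the threshold.

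## 1 Introduction

Linear factor pricing models, which go back to Sharpe (1964) and Ross (1976), explain expected returns by exposures to common risks. The intercepts, or alphas, measure what the factors leave unexplained, so a model is assessed by testing whether all of them vanish. Hundreds of factors have now been proposed (Harvey et al., 2016), while estimation windows remain short.

The test of Gibbons et al. (1989) needs fewer securities than periods. For large cross sections, Pesaran and Yamagata (2024) gave a sum-type test aimed at dense alphas, and Feng et al. (2022) gave a max-type test aimed at sparse alphas.

Returns are also heavy-tailed. Liu et al. (2023) therefore built a sum-type test from spatial signs. Zhao et al. (2024) added a spatial-sign max-type test and combined the two into a double robust procedure, designed to withstand both heavy tails and unknown sparsity. With $p$ fixed, $T\to\infty$ and uncorrelated errors, their power results concern the scales $\|\alpha\|_\infty^2\asymp T^{-1}\log N$ and $\|\alpha\|^2\asymp T^{-1}\sqrt N$. These are the scales of normal errors. Later work treats $L_q$ norms (Zhao, Ma and Feng, 2026), conditional models (Zhao and Wang, 2026) and optimal radial weights (Zhao, Sun and Feng, 2026). To our knowledge, it has not been determined for which $p$ and $T$ any test can keep both scales under heavy tails.

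We find an obstruction that needs both the factors and the heavy tails. Once the factors are projected out, dense alphas can look exactly like a small change in the volatilities of the individual periods. This paper makes three contributions, all for unrestricted loadings and normal scale mixtures with finite variance. The minimax statements take identity covariance and a mixing density with finite Fisher information.

1. We give a finite-sample minimax rate for every factor matrix, with four moments needed for the dense upper bound. Heavy tails never worsen the rate when at most $\sqrt N$ alphas are nonzero. For dense alphas they cost an explicit function of the factors.
2. For independent normal factors with $N/T\to\infty$ and $p/T\to1$, we find the exact limit of the maximin power at the dense scale. It falls to the significance level at $T-p=\sqrt{2T}$. No such threshold exists for normal errors.
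3. For these factors we construct a sum-type test that is asymptotically valid whenever $\lim 2T/(T-p)^2<1$, under unknown weak cross-sectional correlation. It attains the limit in item 2.

The closest earlier work concerns variance estimation. Hartley et al. (1969) and Cattaneo et al. (2018) estimate unequal variances by inverting the entrywise square of the residual projection. Dobriban et al. (2018) proved that this matrix is generically invertible exactly when $(T-p)(T-p+1)/2\ge T$. The same count is the bound of Ledermann (1937). Fortin et al. (2023) use it, together with a projection off diagonal matrices, to obtain an optimal invariant test for the number of latent factors at fixed $T$. A related quadratic scaling occurs in activity detection (Fengler et al., 2021) and in kernel regression (Misiakiewicz, 2022).

The dimension count and the projection are thus known, but they do not determine what tests can do. For example, with normal factors and four moments we find no loss of rate beyond the threshold when $N=O(T)$. What we add is the bound over all tests, the matching rates and the exact power.

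Section 2 treats a given factor matrix. Section 3 derives the threshold and the optimal test. Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm of a matrix or linear map, and $\|\cdot\|_0$ for the number of nonzero entries. The space $\mathbb S_m$ of symmetric $m\times m$ matrices carries the inner product $\langle A,A'\rangle=\operatorname{tr}(AA')$. The entrywise product is $\circ$, the vector of ones is $\mathbf 1$, the coordinate vectors are $e_i$, and TV is total variation distance. We write $a\asymp_p b$ if $a/b$ and $b/a$ are $O_p(1)$. The level $\gamma\in(0,1/4)$ is fixed and $q_\gamma=\Phi^{-1}(1-\gamma)$.

## 2 Minimax rate for a given factor matrix

The $T\times N$ matrix of returns is
$$Y=\mathbf 1\alpha^\top+FB^\top+\varepsilon ,$$
where $F$ is the observed $T\times p$ factor matrix, $(\mathbf 1,F)$ has rank $p+1$, and $B$ is unrestricted. We test $H_0:\alpha=0$. Put
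$$M=I-F(F^\top F)^{-1}F^\top,\qquad \omega_T=\mathbf 1^\top M\mathbf 1,\qquad u=M\mathbf 1/\sqrt{\omega_T},\qquad \theta=\sqrt{\omega_T}\,\alpha,$$
and let $k=T-p$ and $n=k(k+1)/2$. We use two conditions on the errors.

**(C1)** The rows of $\varepsilon$ are $v_t\Sigma^{1/2}W_t$. The $W_t$ are i.i.d. $N(0,I_N)$. The $v_t>0$ are i.i.d. with $Ev_t^2=1$ and a law not depending on $(N,T,p)$. The arrays $F$, $(v_t)$ and $(W_t)$ are independent.

**(C2)** The variable $x_t=v_t^2$ has a density $f$ whose square root, extended by zero, is locally absolutely continuous on $\mathbb R$, and $\iota=4\int\{(\sqrt f)'\}^2<\infty$.

**Remark.** Condition (C1) is the error model of Zhao et al. (2024) with normal $W_t$ independent of $v_t$. Our lower bounds therefore apply to their larger class of errors. Condition (C2) says that $x_t$ has finite Fisher information for location. It holds for the standardized multivariate $t$ with any $\nu>2$ degrees of freedom, and it excludes normal errors and finite normal mixtures. By Hardy's inequality it implies $Ex_t^{-2}\le\iota$.

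Condition on $F$, take $\Sigma=I$, and let the law of $v_t$ be known. Define
$$\beta^*(s,r)=\sup_\phi\ \inf\{E_{\alpha,B}\phi:\ \|\alpha\|_0\le s,\ \omega_T\|\alpha\|^2\ge r,\ B\in\mathbb R^{N\times p}\},$$
where $\phi$ ranges over all tests with $\sup_BE_{0,B}\phi\le\gamma$. The minimax detection rate is $r^*(s)=\inf\{r:\beta^*(s,r)\ge1-\gamma\}$.

For normal errors, $Y^\top u\sim N(\theta,I)$, and the problem reduces to the Gaussian sequence model. For every $F$, as $N\to\infty$,
$$r^*(s)\asymp s\log(1+\sqrt N/s),\qquad \beta^*(N,b\sqrt{2N})\to\Phi(b-q_\gamma) \tag{1}$$
(Baraud, 2002; Ingster and Suslina, 2003; Collier et al., 2017).

Under $H_0$ and given $x=(x_1,\dots,x_T)$, each column of $MY$ has covariance $M\operatorname{diag}(x)M$. Drawing the $\theta_i$ from $N(0,\tau)$ adds $\tau uu^\top$ to it. We measure how well a change in $x$ can imitate this term by
$$\Delta(\lambda)=uu^\top-M\operatorname{diag}(\lambda)M,\qquad \kappa_z^2=\min_{\lambda\in\mathbb R^T}\Big\{\|\Delta(\lambda)\|_F^2+\frac{\|\lambda\|^2}{z}\Big\},\quad 0<z\le\infty. \tag{2}$$
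For finite $z$, $\kappa_z^2=1-(u\circ u)^\top(M\circ M+z^{-1}I)^{-1}(u\circ u)$. The Cauchy–Schwarz inequality applied to $1=u^\top\Delta(\lambda)u+\sum_t\lambda_tu_t^2$ gives
$$\Big(1+z\sum_tu_t^4\Big)^{-1}\le\kappa_z^2\le1. \tag{3}$$

**Theorem 1.** *Assume (C1), (C2) and $\Sigma=I$. For a numerical constant $c_0>0$, let*
$$\psi(s)=\begin{cases}s\log(1+\sqrt N/s),&1\le s\le\sqrt N,\\ \min\{\sqrt s\,N^{1/4},\ \sqrt N/\kappa_N\},&\sqrt N<s\le c_0N,\\ \sqrt N/\kappa_N,&s=N.\end{cases}$$
*For these $s$, all $N\ge N_0$ and all $T$, $p$ and $F$, we have $r^*(s)\ge c\psi(s)$. If $Ev_t^4<\infty$, then also $r^*(s)\le C\psi(s)$. Without the fourth moment, the upper bound still holds for $s\le\sqrt N$, and $r^*(N)\le C\sqrt N/\kappa_\infty^2$. The positive constants $c,C,N_0$ depend only on $\gamma$ and the law of $v_t$.*

So the price of heavy tails for dense alphas is $1/\kappa_N$. The next result evaluates it in three cases.

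**Proposition 2.1.**

*(i) If $\min_tM_{tt}\ge1/2+\epsilon$ with $\epsilon>0$, then $\kappa_\infty^2\ge1-\epsilon^{-1}\sum_tu_t^4$.*

*(ii) For every even $T\ge4$ there is an $F$ with $p=\omega_T=T/2$, $|M_{tt}-1/2|=1/T$ and $\sum_tu_t^4=2/T$, for which $\kappa_N^2\asymp\min(1,T/N)$.*

*(iii) Fix $T$ and $p$, and let $N\to\infty$. For Lebesgue almost every $F$, $\kappa_\infty>0$ if $n>T$, and $\kappa_N^2\asymp1/N$ if $n\le T$.*

In the setting of Zhao et al. (2024), $p$ is fixed, the factors are bounded and $\omega_T\asymp T$. If the eigenvalues of $T^{-1}F^\top F$ stay away from zero, part (i) gives $\kappa_\infty^2=1-O(1/T)$, so their two scales cannot be improved. Part (ii) shows that the dense rate can already be lost at $p=T/2$. Part (iii) shows that in a short panel $r^*(N)$ jumps from order $\sqrt N$ to order at least $N$ once $n\le T$.

## 3 Sharp threshold and an optimal sum-type test

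We now consider random factors.

**(C3)** The rows of $F$ are i.i.d. normal in dimension $p\ge1$, with any mean and any nonsingular covariance. Moreover $T\to\infty$ and $2T/(T-p)^2\to y\in[0,\infty]$.

Equivalently, $T/n\to y$. The case $y=0$ includes fixed $p$.

**Theorem 2.** *Under (C3), $\kappa_z^2\to(1-y)_+$ in probability for every sequence $z\in(0,\infty]$ with $z/T\to\infty$. If $y>1$, then $\kappa_N^2\asymp_p\min(1,T/N)$.*

Under (C1)–(C3), with $\Sigma=I$ and $N\to\infty$, Theorems 1 and 2 and the monotonicity of $r^*$ give the following picture.

- If $y<1$, the normal-error rate in (1) holds at every sparsity level.
- If $y\ge1$ and $N/T\to\infty$, no test attains that rate when $s/\sqrt N\to\infty$.
- If $y>1$ and $Ev_t^4<\infty$, then $r^*(N)\asymp_p\sqrt N+N/\sqrt T$.

Next we construct a test for $y<1$. Let
$$\mathcal A=\{A\in\mathbb S_T:\ AF=0,\ A_{tt}=0\text{ for all }t\},\qquad d=\dim\mathcal A\ge n-T .$$
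This is the orthogonal complement of the matrices $M\operatorname{diag}(\lambda)M$ within $\{A:A=MAM\}$. The orthogonal projection onto $\mathcal A$ is $\Pi(S)=MSM-M\operatorname{diag}(\lambda)M$, where $\lambda$ solves $(M\circ M)\lambda=((MSM)_{tt})_t$. In particular, $\|\Pi(uu^\top)\|_F=\kappa_\infty$. We propose the projected sum-type statistic
$$T_{PS}=\sqrt d\ \frac{\langle\Pi(uu^\top),\Pi(YY^\top)\rangle}{\|\Pi(uu^\top)\|_F\,\|\Pi(YY^\top)\|_F},$$
and reject $H_0$ when $T_{PS}>q_\gamma$. The removal of diagonal terms follows Chen and Qin (2010). The statistic has no tuning parameter and uses neither $\Sigma$ nor the law of $v_t$.

**Theorem 3.** *Assume (C1), (C3) with $y<1$, and $\operatorname{tr}(\Sigma^4)=o\{\operatorname{tr}^2(\Sigma^2)\}$. Then, in probability,*
$$\sup_{\alpha,B}\left|P(T_{PS}>q_\gamma\mid F)-\Phi\left(\sqrt{1-y}\,\frac{\omega_T\|\alpha\|^2}{\sqrt{2\operatorname{tr}(\Sigma^2)}}-q_\gamma\right)\right|\to0 .$$

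Taking $\alpha=0$ shows that the size tends to $\gamma$. No relation between $N$ and $T$ is required. Our main result shows that, when $N/T\to\infty$, the factor $\sqrt{1-y}$ cannot be avoided.

**Theorem 4.** *Assume (C1)–(C3), $\Sigma=I$, $N/T\to\infty$ and $p/T\to1$. For every $b>0$,*
$$\beta^*(N,b\sqrt{2N})\to\Phi\big(b\sqrt{(1-y)_+}-q_\gamma\big)\quad\text{in probability.}$$

The limit is the same for every law satisfying (C2). It holds for $t$ errors with any fixed $\nu>2$, however large, whereas normal errors give $\Phi(b-q_\gamma)$ for every $y$.

## 4 Examples

The numbers here come from the formulas above and are not simulations. For $b=3$ and $\gamma=0.05$, the limits in (1) and Theorem 4 are as follows.

| $y$ | 0 | 0.25 | 0.5 | 0.75 | 0.9 | $\ge1$ |
|---|---|---|---|---|---|---|
| Normal errors | 0.91 | 0.91 | 0.91 | 0.91 | 0.91 | 0.91 |
| Multivariate $t$ errors | 0.91 | 0.83 | 0.68 | 0.44 | 0.24 | 0.05 |

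For fixed $T$ and generic factors, the dense rate $\sqrt N$ is attainable under $t$ errors exactly when $n>T$. With one, three or five factors, this requires at least 4, 7 or 9 periods. With $T=60$ or $T=120$, it allows at most 49 or 104 factors.

## 5 Conclusion

We have identified how many factors can be included before robustness to heavy tails fails against dense alphas. For normal factors, smooth normal scale mixtures and $N/T\to\infty$, the boundary is $T-p=\sqrt{2T}$. When $p/T\to1$, the projected sum-type test has the best possible power up to that boundary.

The lower bounds use the freedom of $B$. If the loadings are known to be small, non-invariant estimators such as that of Kline et al. (2020) may help. When $p/T$ stays below one, we claim only the optimal rate for $T_{PS}$, and weighted procedures may have a better constant. We have not found the exact dense rate for $y>1$ when $Ev_t^4=\infty$.

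## Appendix A Proofs of all theorems

We use four published facts.

**(F1)** If $g$ is a standard normal vector, $\varphi$ is locally Lipschitz and $q\ge2$, then $E|\varphi(g)-E\varphi(g)|^q\le C_qE\|\nabla\varphi(g)\|^q$ (Pisier, 1986).

**(F2)** If $\varphi\not\equiv0$ is a nonnegative polynomial of degree at most four, then $P\{\varphi(g)\le\delta E\varphi(g)\}\le C\delta^{1/4}$ with $C$ absolute (Carbery and Wright, 2001).

**(F3)** For $T$ i.i.d. vectors of dimension $o(T)$ with bounded sub-Gaussian norm, the sample second moment matrix is consistent in operator norm (Vershynin, 2018, Chapter 4).

**(F4)** Let $X\sim N(\theta,\sigma^2I_N)$, with $\sigma$ unknown in a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$. For any prescribed error probability and large $N$, one can test $\theta=0$ against $\|\theta\|_0\le s$, $\|\theta\|^2\ge C\rho$. Here $\rho=s\log(1+\sqrt N/s)$ for $s\le\sqrt N$, and $\rho=\sqrt sN^{1/4}$ for $\sqrt N<s\le c_0N$ (Carpentier and Verzelen, 2019).

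Write $M=QQ^\top$ with $Q^\top Q=I_k$, and put $Z=Q^\top Y$, $u_0=Q^\top u$ and $\Omega(x)=Q^\top\operatorname{diag}(x)Q$. When $\Sigma=I$, the columns of $Z$ are independent $N(\theta_iu_0,\Omega(x))$ given $x$. The Schur complement formula gives
$$\Omega(x)^{-1}\preceq Q^\top\operatorname{diag}(x)^{-1}Q. \tag{4}$$

For lower bounds it suffices to consider tests based on $Z$. Indeed, give $B$ independent $N(0,L)$ entries. The data are equivalent to $(Z,\hat B)$, where $\hat B=Y^\top F(F^\top F)^{-1}$, and $(Z,\hat B-B)$ is independent of $B$. Under any prior on $\theta$, the laws of $(Z,\hat B)$ and $(Z,B)$ therefore merge in total variation as $L\to\infty$.

Let $P_0$ be the null law of $Z$. It follows that $\beta^*(s,r)$ is at most the best level-$\gamma$ power for $P_0$ against the mixture law of $Z$, plus the prior mass outside the alternative.

Let $P_\tau$ be the law of $Z$ when the $\theta_i$ are i.i.d. $N(0,\tau)$. Let $P_{\tau,\lambda}$ be the law obtained by drawing $x$ as in (C1) and then $N$ independent columns from $N(0,\Omega(x)+\tau Q^\top\Delta(\lambda)Q)$. If this matrix is not positive definite, we use $I_k$ in its place. The first lemma rests on the classical translation bound for product densities (cf. Shepp, 1965).

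**Lemma 1.** *Under (C1), (C2) and $\Sigma=I$,*
$$\mathrm{TV}(P_\tau,P_{\tau,\lambda})\le\tfrac12\sqrt\iota\,\tau\|\lambda\|,\qquad \mathrm{TV}(P_{\tau,\lambda},P_0)\le2\sqrt{\iota N}\,\tau\|\Delta(\lambda)\|_F .$$

*Proof.* Write $\Delta=\Delta(\lambda)$. We have
$$\Omega(x)+\tau u_0u_0^\top=\Omega(x+\tau\lambda)+\tau Q^\top\Delta Q .$$
So $P_\tau$ and $P_{\tau,\lambda}$ are the images of the laws of $x+\tau\lambda$ and $x$ under one Markov kernel. Now $\int\{\sqrt f(\cdot-a)-\sqrt f\}^2\le a^2\iota/4$. Squared Hellinger distance is subadditive over products and dominates $\mathrm{TV}^2$, which gives the first bound.

Put $\Xi=\tau\Omega^{-1/2}Q^\top\Delta Q\,\Omega^{-1/2}$. If $\|\Xi\|_F\le1/2$, the conditional Kullback–Leibler divergence of $P_{\tau,\lambda}$ from $P_0$ is $\frac N2\{\operatorname{tr}\Xi-\log\det(I+\Xi)\}\le\frac N2\|\Xi\|_F^2$. By Pinsker's inequality the conditional TV is then at most $2\sqrt N\|\Xi\|_F$, and this bound is trivial otherwise. By (4),
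$$E\|\Xi\|_F^2\le\tau^2\sum_{l,t}\Delta_{lt}^2E(x_lx_t)^{-1}\le\iota\tau^2\|\Delta\|_F^2.\qquad\square$$

**Lemma 2.** *Assume (C3), let $1\le m\le k$ with $m=o(T)$, and put $\omega=\omega_T/T$. Then $\omega=O_p(k/T)$ and $\sum_tu_t^4=O_p(1/T)$. On a suitable probability space there is a $T\times m$ standard normal matrix $G$, with rows $g_t$, columns $w_i$ and centered columns $\tilde w_i=w_i-\bar w_i\mathbf 1$, such that*
$$H=(a_0\mathbf 1+a_1w_1,\tilde w_2,\dots,\tilde w_m)$$
*satisfies $MH=H$, $H^\top u=\sqrt Te_1$ and $\|T^{-1}H^\top H-I\|=o_p(1)$. Here $a_0=\sqrt\omega+o_p(1)$ and $a_1=\sqrt{1-\omega}+o_p(1)$.*

*Proof.* After an invertible linear change of the factors, $p-1$ columns of $F$ are independent standard normal vectors. The squared distance from $\mathbf 1$ to their span has mean $k+1$ and is at least $\omega_T$. This gives the bound on $\omega$.

The range of $M$ is $\operatorname{span}(u)\oplus\mathcal R$, where $\mathcal R$ is orthogonal to both $u$ and $\mathbf 1$. Also $u=\sqrt{\omega/T}\,\mathbf 1+\sqrt{1-\omega}\,u_1$ for a unit vector $u_1\perp\mathbf 1$. The law of $F$ is invariant under orthogonal maps fixing $\mathbf 1$. Hence, given $\omega$, the pair $(u_1,\mathcal R)$ is uniformly distributed within $\mathbf 1^\perp$. In particular $E\sum_tu_t^4=O(1/T)$.

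We may therefore generate this pair so that $\tilde w_2,\dots,\tilde w_m\in\mathcal R$ and $u_1=(\tilde w_1-P_w\tilde w_1)/\varrho$. Here $P_w$ projects onto the span of $\tilde w_2,\dots,\tilde w_m$, and the normalizing constant satisfies $\varrho^2\sim\chi^2_{T-m}$. Put $a_1=\sqrt{(1-\omega)T}/\varrho$ and $a_0=\sqrt\omega-a_1\bar w_1$. The first column of $H$ is then $\sqrt Tu+a_1P_w\tilde w_1$, with $\|P_w\tilde w_1\|^2=O_p(m)$. The remaining claims follow from this and (F3). $\square$

When $k=o(T)$, we can take $m=k$ and divide the first column of $H$ by $a_1$. This gives a basis $H_*$ of the range of $M$ with
$$H_*=G+\mathbf 1\eta^\top,\quad \|\eta\|=o_p(1),\quad H_*^\top u=\sqrt Te_1/a_1,\quad \|T^{-1}H_*^\top H_*-I\|=o_p(1), \tag{5}$$
and $a_1=1+o_p(1)$.

For $g\sim N(0,I_m)$, let $\mathcal C$ be the second moment operator of $gg^\top$ on $\mathbb S_m$. Thus $\langle A,\mathcal CA\rangle=2\|A\|_F^2+(\operatorname{tr}A)^2$.

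**Lemma 3.** *If $\mathcal T$ is a linear map on $\mathbb S_m$ with $\|\mathcal T\|\le1$, then*
$$E\big|\|\mathcal T(gg^\top)\|_F-\sqrt2\|\mathcal T\|_F\big|^6\le Cm^3 .$$

*Proof.* The function $\varphi(g)=\|\mathcal T(gg^\top)\|_F$ has gradient norm at most $2\|g\|$. By (F1), $E|\varphi-E\varphi|^6\le Cm^3$ and $|E\varphi-(E\varphi^2)^{1/2}|\le C\sqrt m$. Finally, $E\varphi^2=2\|\mathcal T\|_F^2+\|\mathcal TI_m\|_F^2$, and the last term is at most $m$. $\square$

**Lemma 4.** *Let $G$ be $T\times k$ standard normal, with $T\to\infty$ and $T/n\to y>0$. Define $\mathcal G:\mathbb R^T\to\mathbb S_k$ by $\mathcal G\lambda=\sum_t\lambda_tg_tg_t^\top$.*

*(a) If $L\to\infty$, then $\operatorname{tr}(I+L\mathcal G\mathcal G^*/T)^{-1}\le(n-T)_++o_p(T)$.*

*(b) If $y>1$, then $1/\lambda_{\min}(\mathcal G\mathcal G^*)=O_p(1/T)$.*

*Proof.* View $X_t=\mathcal C^{-1/2}(g_tg_t^\top)$ as vectors in $\mathbb R^n$, so that $EX_tX_t^\top=I$. Put $S_j=\sum_{t\le j}X_tX_t^\top$. Since $\mathcal C\succeq I$, the ordered eigenvalues of $\mathcal G\mathcal G^*=\mathcal C^{1/2}S_T\mathcal C^{1/2}$ dominate those of $S_T$.

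Let $R=(S_j+\rho I)^{-1}$, and let $R_t$ be the same matrix with $X_t$ left out. We allow $\rho=0$ if $j>n$, since any $n$ of the $X_t$ span $\mathbb R^n$ almost surely. With $\ell_t=X_t^\top R_tX_t$, the Sherman–Morrison formula gives
$$n-\rho\operatorname{tr}R=\sum_{t\le j}\frac{\ell_t}{1+\ell_t}.$$
As $\operatorname{tr}R_t\ge\operatorname{tr}R$, (F2) yields $P(\ell_t<\delta\operatorname{tr}R)\le C\delta^{1/4}$. Fix $\epsilon>0$. For small $\delta=\delta(\epsilon)$, Markov's inequality shows that with probability at least $1-\epsilon$, at most $\epsilon j$ indices have $\ell_t<\delta\operatorname{tr}R$. On that event,
$$\operatorname{tr}R\le K:=1/(\epsilon\delta)\qquad\text{or}\qquad \rho\operatorname{tr}R\le n-(1-\epsilon)^2j. \tag{6}$$
Taking $j=T$ and $\rho=T/L$ proves (a).

For (b), take $j=\lceil(T+n)/2\rceil$, $\rho=0$ and $\epsilon$ small. The second case in (6) is then impossible, so $\operatorname{tr}S_j^{-1}\le K$ with probability at least $1-\epsilon$. We add the remaining vectors by the barrier method, as in Srivastava and Vershynin (2013).

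Choose $\delta_0\le1$ so that the bound in (F2) is at most $1/4$, and put $a=\delta_0/(1+8K)$. Suppose that $S-\mu I\succ0$ and $\operatorname{tr}(S-\mu I)^{-1}\le K$. Then $R'=\{S-(\mu+a)I\}^{-1}$ is positive definite, with $\operatorname{tr}R'\le2K$ and $\operatorname{tr}R'\le K+a\operatorname{tr}R'^2$.

A new vector $X$ satisfies both $X^\top R'^2X\ge\delta_0\operatorname{tr}R'^2$ and $X^\top R'X\le8K$ with conditional probability at least $1/2$. In that case
$$\operatorname{tr}\{S+XX^\top-(\mu+a)I\}^{-1}=\operatorname{tr}R'-\frac{X^\top R'^2X}{1+X^\top R'X}\le K,$$
and we raise $\mu$ by $a$. Otherwise we keep $\mu$. Starting from $\mu=0$, the number of raises dominates a $\mathrm{Binomial}(T-j,1/2)$ variable. Hence $\lambda_{\min}(S_T)\ge a(T-j)/3$ with probability at least $1-\epsilon-o(1)$. Since $T-j\asymp T$, (b) follows. $\square$

### A.1 Proof of Theorem 1

*Lower bounds.* In each case we give a prior with mass at least $3/4$ on the alternative, under which the law of $Z$ is within $1/4$ of $P_0$ in TV. Then $\beta^*\le\gamma+1/2<1-\gamma$. Below, $c$ is small and $N$ is large.

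Lemma 1, applied to the minimizer in (2) with $z=N$, gives
$$\mathrm{TV}(P_\tau,P_0)\le3\sqrt{\iota N}\,\tau\kappa_N. \tag{7}$$
For $s=N$, take the normal prior with $\tau=c/(\sqrt N\kappa_N)$. It has $\|\theta\|^2\ge N\tau/2=c\psi(N)/2$ with probability at least $3/4$.

For the other cases put $J=u_0^\top\Omega^{-1}u_0$. Given $x$, the variables $u_0^\top\Omega^{-1}Z_i/\sqrt J\sim N(\sqrt J\theta_i,1)$ are sufficient. By (4), $EJ\le\sqrt\iota$. So $J\le K:=8\sqrt\iota$ with probability at least $7/8$, and we work on this event.

For $s\le\sqrt N$, put $\theta_i=\pm a$ with random signs on a uniformly random set of size $s$, where $a^2=c\log(1+\sqrt N/s)$. The second moment bound of Baraud (2002) and the convexity of $\cosh$ give, for $cK\le1$,
$$1+\chi^2\le\Big[1+\frac sN\{\cosh(Ka^2)-1\}\Big]^s\le\Big(1+\frac{cK}{2s}\Big)^s\le e^{cK/2}.$$
This is close to one for small $c$.

For $\sqrt N<s\le c_0N$, put $\epsilon=s/(2N)$, $\tau=c\psi(s)/N$ and $a^2=\tau/\epsilon$. Let the $\theta_i$ independently equal $a$ or $-a$ with probability $\epsilon/2$ each, and zero otherwise. With probability at least $3/4$ we have $s/4\le\|\theta\|_0\le s$, and then $\|\theta\|^2\ge c\psi(s)/2$.

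We compare this prior with $N(0,\tau)$ by moment matching, as in the unknown-variance problem of Carpentier and Verzelen (2019). Let $\bar a^2=Ja^2\le2cKN^{1/4}/\sqrt s\le1/2$. Under the two priors, the $2j$th moments of $\sqrt J\theta_i$ are $\epsilon\bar a^{2j}$ and $\epsilon^j\bar a^{2j}(2j-1)!!$. They agree for $j=1$, and both lie in $[0,\epsilon\bar a^{2j}\sqrt{(2j)!}]$.

The three-point mixture density is at least half the standard normal density. The Hermite expansion therefore bounds the $\chi^2$ divergence from it, per coordinate, by
$$2\sum_{j\ge2}\epsilon^2\bar a^{4j}\le4\epsilon^2\bar a^8\le16c^4K^4/N .$$
Hence the law of $Z$ is within $1/8+4c^2K^2$ of $P_\tau$. Since $\tau\le c/(\sqrt N\kappa_N)$, (7) completes the argument.

*Upper bounds.* Given $x$, $Y^\top u\sim N(\theta,\sigma^2I)$ with $\sigma^2=\sum_tu_t^2x_t$. We have $E\sigma^2=1$ and $E\sigma^{-2}\le\sqrt\iota$. So $\sigma$ lies in a fixed compact subinterval of $(0,\infty)$ with probability at least $1-\gamma/2$. Then (F4) gives the bounds that do not involve $\kappa_N$.

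Let $\Delta=\Delta(\lambda)$ at the minimizer in (2) with $z=N$. The first-order condition is $\lambda_t=N\Delta_{tt}$, so
$$u^\top\Delta u=\|\Delta\|_F^2+N\sum_t\Delta_{tt}^2=\kappa_N^2 .$$
The statistic $\langle\Delta,YY^\top\rangle-N\operatorname{tr}\Delta$ equals $\kappa_N^2\|\theta\|^2+2u^\top\Delta\varepsilon\theta+S_0$, where $ES_0=0$ and
$$\operatorname{var}S_0=N^2\operatorname{var}(x_1)\sum_t\Delta_{tt}^2+2N\sum_{l,t}\Delta_{lt}^2E(x_lx_t)\le CN\kappa_N^2 .$$
The linear term has mean zero and variance at most $4\kappa_N^2\|\theta\|^2$. By Chebyshev's inequality, $r^*(N)\le C(\sqrt N/\kappa_N+\kappa_N^{-2})$. By (3), $\kappa_N^{-1}\le\sqrt{2N}$, so the second term is absorbed by the first. Also $r^*(s)\le r^*(N)$.

With $z=\infty$ we have $\Delta_{tt}=0$, so the same calculation needs only $Ex_t=1$. It gives $r^*(N)\le C\sqrt N/\kappa_\infty^2$. $\square$

### A.2 Proof of Proposition 2.1

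(i) Since $\sum_lM_{lt}^2=M_{tt}$, Gershgorin's theorem gives $\lambda_{\min}(M\circ M)\ge\min_tM_{tt}(2M_{tt}-1)\ge\epsilon$, as in Cattaneo et al. (2018). Now let $z\to\infty$ in the formula after (2).

(ii) Let $T=2m$. Let the columns of $F$ span $(0,\mathbf 1_m)$ and the vectors $(a,-a)$ with $a\perp\mathbf 1_m$. The range of $M$ is spanned by $u=(\mathbf 1_m,0)/\sqrt m$ and the vectors $(a,a)$ with $a\perp\mathbf 1_m$. This gives the stated values of $p$, $\omega_T$, $M_{tt}$ and $\sum_tu_t^4$.

For $\lambda=(\mathbf 1_m,-\mathbf 1_m)$, the bilinear forms $\operatorname{diag}(\lambda)$ and $uu^\top$ agree on this range. Thus $\Delta(\lambda)=0$ and $\kappa_N^2\le T/N$. The rest follows from (3).

(iii) Let $M_t$ be the columns of $M$ and put $h=M\mathbf 1$. The Gram matrix of the $M_tM_t^\top$, with or without $hh^\top$ appended, is a rational function of $F$. It therefore has its maximal rank for almost every $F$, and one example suffices.

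Take the range of $M$ to be the column space of a $T\times k$ matrix $H$. Its rows are $e_1,\dots,e_k$, followed by $e_i+e_j$ for distinct pairs $i<j$, with earlier rows repeated if the pairs run out. The first $\min(n,T)$ rows have linearly independent outer squares, and all entries of $H^\top\mathbf 1$ are positive.

If $n\le T$, the $M_tM_t^\top$ span $\{A:A=MAM\}$. Hence $\Delta(\lambda)=0$ is solvable for almost every $F$, and (3) gives $\kappa_N^2\asymp1/N$.

If $n>T$, some pair $(i,j)$ is unused. The $(i,j)$ entry of $H^\top\operatorname{diag}(\lambda)H$ is then zero for all $\lambda$, while that of $H^\top hh^\top H$ is positive. So the enlarged Gram matrix has rank $T+1$, and $\kappa_\infty>0$ for almost every $F$. $\square$

### A.3 Proof of Theorem 2

*Step 1: upper bounds.* For $y=0$ use (3). For $y>0$ we have $k=O(\sqrt T)$, so (5) applies. Put $\mathcal H\lambda=H_*^\top\operatorname{diag}(\lambda)H_*$. Then
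$$\|\mathcal H-\mathcal G\|\le2\|\eta\|\|G\|+\sqrt T\|\eta\|^2=o_p(\sqrt T),$$
and, uniformly in $\lambda$,
$$\|\Delta(\lambda)\|_F\le\{1+o_p(1)\}\,\|a_1^{-2}e_1e_1^\top-T^{-1}\mathcal H\lambda\|_F. \tag{8}$$

Suppose $y>1$. By Lemma 4(b), with probability tending to one $\mathcal H$ has a right inverse, of norm $O_p(T^{-1/2})$. Hence $\Delta(\lambda)=0$ for some $\lambda$ with $\|\lambda\|^2=O_p(T)$, and $\kappa_z^2=O_p(T/z)$. With (3) and Lemma 2, this proves both claims for $y>1$.

Suppose $0<y\le1$. Let $L\to\infty$ so slowly that $LT/z\to0$ and $L\|\mathcal H-\mathcal G\|^2=o_p(T)$. With $\mathcal P=(I+L\mathcal G\mathcal G^*/T)^{-1}$,
$$\min_\lambda\Big\{\|e_1e_1^\top-T^{-1}\mathcal G\lambda\|_F^2+\frac{\|\lambda\|^2}{LT}\Big\}=\|\mathcal P^{1/2}(e_1e_1^\top)\|_F^2 .$$
By rotation invariance, the right side has the law of $\|g\|^{-4}\|\mathcal P^{1/2}(gg^\top)\|_F^2$ for an independent $g\sim N(0,I_k)$. By Lemmas 3 and 4(a), this equals $2k^{-2}\operatorname{tr}\mathcal P+o_p(1)\le1-y+o_p(1)$. The minimizer has $\|\lambda\|^2\le LT$. Inserting it in (8) and (2) gives
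$$\kappa_\infty^2\le\kappa_z^2\le1-y+o_p(1). \tag{9}$$

It remains to bound $\kappa_\infty$ below when $y<1$. We do so by constructing a matrix in $\mathcal A$ that is well aligned with $uu^\top$.

*Step 2: quadratic forms with a prescribed diagonal.* Apply Lemma 2 with $m=\min(k,\lfloor T^{3/4}\rfloor)$, so that $2T/m^2\to y$. Let $j=\lfloor\sqrt m\rfloor$. Let $H_0$ consist of the last $m-1-j$ columns of $H$, and denote its rows by $\xi_t$.

For fixed $t$, the vectors $\xi_l+\xi_t/(T-1)$, $l\ne t$, are uncorrelated with $\xi_t\sim N(0,(1-1/T)I)$, and hence independent of it. Let $\Pi_t$ project onto the orthogonal complement of their outer squares. Its rank is at least $\{1-y+o(1)\}m^2/2$. Define
$$D_t=\Pi_t(\xi_t\xi_t^\top)/\|\Pi_t(\xi_t\xi_t^\top)\|_F^2 .$$
Since $Tm^{-3}\to0$, Lemma 3 and a union bound give
$$\max_t\|D_t\|_F^2\le\frac{1+o_p(1)}{(1-y)m^2}.$$

Let $\Gamma_{lt}=\xi_l^\top D_t\xi_l$. Then $\Gamma_{tt}=1$. For $l\ne t$, the definition of $\Pi_t$ gives $\Gamma_{lt}=-2\xi_l^\top D_t\xi_t/(T-1)-(T-1)^{-2}$. Therefore
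$$\|\Gamma-I\|_F^2\le CT^{-2}\big\{\|H_0\|^2\|H_0\|_F^2\max_t\|D_t\|_F^2+1\big\}=O_p(1/m).$$
With probability tending to one we can thus define $\mathcal Dc=\sum_t(\Gamma^{-1}c)_tD_t$ for $c\in\mathbb R^T$. This linear map depends only on $H_0$, and
$$\xi_t^\top(\mathcal Dc)\xi_t=c_t\ \text{ for all }t,\qquad \|\mathcal D\|_F^2\le\frac{y}{2(1-y)}+o_p(1). \tag{10}$$

*Step 3: the aligned matrix.* In this step, sums over $i$ run from $2$ to $j+1$. Put
$$\vartheta=\frac{a_0^2+a_1^2}{1+j^{-1}\sum_i\bar w_i^2}=1+o_p(1),\qquad c_t=H_{t1}^2-\frac\vartheta j\sum_iH_{ti}^2,$$
and, with a block diagonal middle factor,
$$A=H\operatorname{diag}(1,-\vartheta j^{-1}I_j,-\mathcal Dc)H^\top .$$
By (10) and Lemma 2, $A\in\mathcal A$ and $u^\top Au=T$. Hence
$$\kappa_\infty^{-2}\le\|A\|_F^2/T^2\le\{1+o_p(1)\}(1+\|\mathcal Dc\|_F^2).$$

Write $\zeta_i=w_i\circ w_i-\mathbf 1$. The choice of $\vartheta$ cancels the constant part of $c$, leaving
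$$c=a_1^2\zeta_1+2a_0a_1w_1-\frac\vartheta j\sum_i\zeta_i+\frac{2\vartheta}j\sum_i\bar w_iw_i .$$
If $w$ has i.i.d. centered entries of variance $\sigma^2$ and is independent of $H_0$, then $E(\|\mathcal Dw\|_F^2\mid H_0)=\sigma^2\|\mathcal D\|_F^2$. The image of the third term under $\mathcal D$ is therefore $O_p(j^{-1/2})$. By the Cauchy–Schwarz inequality, the image of the fourth is $O_p(T^{-1/2})$.

If $y=0$, the images of the first two terms are $o_p(1)$. If $y>0$, then $a_0\to0$ and $a_1\to1$ in probability. In both cases,
$$\kappa_\infty^{-2}\le1+U+o_p(1),\qquad U=\|\mathcal D\zeta_1\|_F^2 .$$

Let $U_0=y/(1-y)$. By (10), $E(U\mid H_0)\le U_0+o_p(1)$. By (9), which is trivial for $y=0$, the bounded variable $(U_0-U)_+$ is $o_p(1)$. Since $|U-U_0|=U-U_0+2(U_0-U)_+$, we get $E(|U-U_0|\mid H_0)=o_p(1)$. Thus $\kappa_\infty^2\ge1-y-o_p(1)$. $\square$

### A.4 Proof of Theorem 3

Let $A_1=\Pi(uu^\top)/\kappa_\infty$. We have $d\asymp k^2\to\infty$, and we claim that, in probability,
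$$\kappa_\infty^2\to1-y,\qquad \max_t\|A_1e_t\|\to0. \tag{11}$$
The first limit is Theorem 2. If $y>0$, then (5) gives $\max_t\|A_1e_t\|^2\le\max_tM_{tt}=O_p\{(k+\log T)/T\}$. If $y=0$, then $\|A_1-uu^\top\|_F^2=2-2\kappa_\infty\to0$ and $\max_t|u_t|\to0$. This proves (11).

By passing to subsequences, we may treat $F$ as deterministic and satisfying (11). Rescale so that $2\operatorname{tr}(\Sigma^2)=1$, which gives $\|\Sigma\|\to0$. It suffices to consider sequences with $b_N=\|\theta\|^2\to b\in[0,\infty]$.

We first show that
$$\langle A_1,\varepsilon\varepsilon^\top\rangle\xrightarrow{d}N(0,1),\qquad d^{-1}\|\Pi(\varepsilon\varepsilon^\top)\|_F^2\xrightarrow{p}1. \tag{12}$$
For $A\in\mathcal A$,
$$\langle A,\varepsilon\varepsilon^\top\rangle=\sum_{l\ne t}A_{lt}v_lv_tW_l^\top\Sigma W_t,\qquad E(\langle A,\varepsilon\varepsilon^\top\rangle^2\mid x)=\sum_{l\ne t}A_{lt}^2x_lx_t .$$
Replace $v_t$ by $v_t'=(v_t\wedge L)/\{E(v_t\wedge L)^2\}^{1/2}$. The change in $\langle A,\varepsilon\varepsilon^\top\rangle$ has second moment $\|A\|_F^2E(v_1v_2-v_1'v_2')^2$, and the last factor vanishes as $L\to\infty$. Applying this to an orthonormal basis $A_1,\dots,A_d$ of $\mathcal A$, we may assume in proving (12) that $v_t$ is bounded.

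For symmetric weights $\pi_{lt}\ge0$ with zero diagonal, the Hoeffding decomposition then gives
$$\operatorname{var}\Big(\sum_{l,t}\pi_{lt}x_lx_t\Big)\le C\Big(\max_l\sum_t\pi_{lt}\Big)\sum_{l,t}\pi_{lt}. \tag{13}$$
Take $\pi_{lt}=(A_1)_{lt}^2$. By (11) and (13), the conditional variance of $\langle A_1,\varepsilon\varepsilon^\top\rangle$ tends to one in probability. Given $V=\operatorname{diag}(v_t)$, this variable is a centered Gaussian quadratic form with matrix $VA_1V\otimes\Sigma$, whose operator norm tends to zero. Lyapunov's theorem gives the first part of (12).

Next take $\pi_{lt}=\sum_{i\le d}(A_i)_{lt}^2$, which sums to $d$. For an orthonormal basis of the larger space $\{A:A=MAM\}$, the squares of the basis matrices sum to $(k+1)M/2$. So each row sum of $\pi$ is at most $k$. By (13),
$$E(\|\Pi(\varepsilon\varepsilon^\top)\|_F^2\mid x)=d\{1+o_p(1)\}.$$
As a function of the matrix $W$ with rows $W_t$, the norm $\|\Pi(\varepsilon\varepsilon^\top)\|_F$ has gradient $2VAVW\Sigma$ for some $A\in\mathcal A$ with $\|A\|_F\le1$. By (F1), its conditional variance is at most $CE(\|MVW\Sigma\|_F^2\mid x)\le Ck=o(d)$. This proves (12).

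Finally, $\Pi(YY^\top)=b_N\kappa_\infty A_1+\Pi(S)+\Pi(\varepsilon\varepsilon^\top)$, where $S=u(M\varepsilon\theta)^\top+(M\varepsilon\theta)u^\top$. We have
$$E\langle A_1,S\rangle^2\le4b_N\|\Sigma\|,\qquad E\|S\|_F^2\le4kb_N\|\Sigma\|.$$
If $b<\infty$, then (12) gives $T_{PS}\xrightarrow{d}N(b\sqrt{1-y},1)$. If $b=\infty$, then $\langle A_1,YY^\top\rangle=\kappa_\infty b_N\{1+o_p(1)\}$ and $\|\Pi(YY^\top)\|_F=O_p(b_N+\sqrt d)$, so $T_{PS}\to\infty$ in probability. $\square$

### A.5 Proof of Theorem 4

The stated power is attained by $T_{PS}$ if $y<1$, and by the constant test $\phi\equiv\gamma$ if $y\ge1$. We show that no test does better.

Since $k=o(T)$, (5) applies. Fact (F3) for the vectors $(x_t\wedge L)^{1/2}g_t$ gives
$$\|T^{-1}H_*^\top\operatorname{diag}(x\wedge L)H_*-E(x_1\wedge L)I\|=o_p(1).$$
Letting $L\to\infty$, we obtain $\lambda_{\min}\{\Omega(x)\}\ge1-o_p(1)$. Put $z=\sqrt{NT}$, so that $\kappa_z^2\to(1-y)_+$ in probability by Theorem 2. By passing to subsequences, we may treat $F$ as deterministic with both properties.

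Fix $b'>b$ and $\epsilon\in(0,1/2)$, and use the normal prior with $\tau=b'\sqrt{2/N}$. It has $\|\theta\|^2\ge b\sqrt{2N}$ with probability tending to one. Let $\lambda$ be the minimizer in (2). Then $\|\lambda\|^2\le z=o(N)$, so $\mathrm{TV}(P_\tau,P_{\tau,\lambda})\to0$ by Lemma 1. It remains to bound the power for $P_0$ against $P_{\tau,\lambda}$. The law of $x$ is the same under both.

Condition on an $x$ with $\lambda_{\min}\{\Omega(x)\}\ge1-\epsilon$. Let $\mu_1,\dots,\mu_k$ be the eigenvalues of the matrix $\Xi$ in the proof of Lemma 1. Then $\max_i|\mu_i|=O(N^{-1/2})$ and
$$\sigma^2:=\frac N2\sum_i\mu_i^2\le\bar\sigma^2,\qquad \bar\sigma=\frac{b'\kappa_z}{1-\epsilon}.$$
Under the null hypothesis, the conditional log likelihood ratio is
$$\frac12\sum_i\Big\{\frac{\mu_i}{1+\mu_i}\chi^2_{N,i}-N\log(1+\mu_i)\Big\},$$
with independent $\chi^2_N$ variables. Along any sequence on which $\sigma$ converges, this is asymptotically $N(-\sigma^2/2,\sigma^2)$.

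By the Neyman–Pearson lemma and Le Cam's third lemma, a test with conditional size $\gamma(x)$ has conditional power at most $\Phi\{\Phi^{-1}(\gamma(x))+\bar\sigma\}+o(1)$, uniformly over such $x$ and over tests. This bound is increasing and concave in $\gamma(x)$, and $E\gamma(x)\le\gamma$. The remaining values of $x$ have probability $o(1)$. Jensen's inequality therefore gives
$$\beta^*(N,b\sqrt{2N})\le\Phi(\bar\sigma-q_\gamma)+o(1).$$
Letting $b'\downarrow b$ and $\epsilon\downarrow0$ completes the proof. $\square$
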